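# EDGE PROBABILITIES UNDER THE FIXED-DEGREE NULL MODEL FOR HETEROGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The modularity of a heterogeneous network compares each observed edge with its probability in a uniformly random network with the same degrees. Asymptotic formulas for this probability are known for sparse degree sequences and for sequences whose degrees are of comparable size. In this paper, we give a bound that applies to every degree sequence of a simple or bipartite graph. Each edge probability is within $C/\lambda$ of its fitted value in the logistic $\beta$-model. Here $C$ is an absolute constant, and $\lambda$ measures how far nodes of consecutive degrees are from having nested neighborhoods. The bound has no other dependence on the size, density or degree heterogeneity of the network, and its order cannot be improved. We also bound relative errors and joint probabilities of several edges. As a consequence, the exact modularity of a heterogeneous network can be evaluated to within $O(1/\lambda)$, uniformly over all community assignments.

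## 1. Introduction

A community is a group of nodes that share more edges than chance would explain. The modularity function of Newman and Girvan (2004) makes this precise by subtracting from each entry of the adjacency matrix its expectation under a null model. Any error in this expectation can be mistaken for community structure.

Zhang and Chen (2018) developed modularity for *heterogeneous networks*, which have several types of nodes. Their null model is uniform over the simple networks in which each node keeps its observed number of neighbors of each type. An edge probability in this model is a ratio of two graph counts. They approximate it by a normalized product of two degrees, and justify this when all degrees are at most $(\log n)^{1/3}$. However, node types often differ greatly in size, and the smaller types then contain hubs. The product formula can even exceed one. The lack of a formula for the exact null model is also noted by McDiarmid and Skerman (2023).

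There are two common responses. One is to simulate the null model (Fosdick et al., 2018). The other is to fix the degrees only in expectation. This gives the logistic $\beta$-model, whose fitted probabilities can be inserted into the modularity function (Squartini and Garlaschelli, 2011). The second approach raises a basic question: when are the fitted probabilities close to the exact ones?

Several partial answers are known. Gao and Ohapkin (2023) treat sequences in which the $d_{\max}$ largest degrees form a vanishing fraction of the degree sum, and Larkin et al. (2025) extend this range. Liebenau and Wormald (2024) treat nearly regular sequences. Barvinok and Hartigan (2013) and Isaev and McKay (2018) treat dense sequences whose fitted probabilities are bounded away from zero and one. Closest to our work, Isaev and McKay (2025, Theorem 1.4) obtain a relative error of order one over the degree variance. They require the fitted parameters to differ by $O(1)$ and the variance to be at least a power of $n$, and they also allow many forbidden edges. Other results concern sums over large sets of pairs, rather than individual pairs (Barvinok, 2010; Chatterjee et al., 2011; Mehrdad, 2026). None of these gives individual probabilities in a general network with a dense core and degrees on many scales.

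This paper makes three contributions. First, we bound the error of the logistic formula for every pair of nodes, at any density and with any number of degree scales. Second, we show that the bound has the optimal order. Third, we deduce a uniform approximation to the exact modularity of a heterogeneous network.

The proof borrows several ideas. Ratios of counts at nearby degree sequences are central in Liebenau and Wormald (2024). We compare two random graphs by pairing their edges into alternating trails, as in McQuillan (2013); Chen and Gu (2024) prove related influence bounds. We also bound the total length of electrical currents, a quantity studied on average for general graphs by Schild et al. (2018). That step uses the hole-filling iteration of Widman (1971).

Section 2 describes the null model and states the main theorem. Section 3 applies it to modularity. Section 4 establishes sharpness, and Section 5 discusses limitations.

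## 2. Null Model for Heterogeneous Networks

Consider a simple network with node types $V^{[1]},\ldots,V^{[L]}$. Its edges split into *layers*: a homogeneous layer within each type, and a bipartite layer between each two types. Under the null model of Zhang and Chen (2018), the layers are independent and each is uniform given its degrees. It therefore suffices to study one layer.

### 2.1. Logistic Approximation

Fix a layer with observed degree vector $d$. A pair of nodes is *admissible* if it can be an edge of the layer. Let $A$ be a uniformly random simple graph on the admissible pairs with degrees $d$, and write $P_e=\Pr(A_e=1)$.

Let $\psi(t)=e^t/(1+e^t)$, with inverse $\operatorname{logit}$. The fitted probabilities are defined by
$$
Z_{uv}=\psi(\beta_u+\beta_v),\qquad \sum_v Z_{uv}=d_u\quad\text{for all }u, \tag{2.1}
$$
where sums run over admissible pairs. They are found by convex optimization. A solution exists exactly when $d$ is the degree vector of an array with all admissible entries in $(0,1)$, and $Z$ is then unique (see Rinaldo et al., 2013).

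For two nodes of the same type with $d_u\le d_{u'}$, put
$$
\nu(u,u')=\sum_{v\ne u,u'}Z_{uv}(1-Z_{u'v}).
$$
This is the expected number of neighbors of $u$ that are not neighbors of $u'$ in the fitted model. Sort the nodes of each type by degree, which also sorts them by $\beta$, and define
$$
\lambda=\min\{\nu(u,u'):\ u,u'\text{ are consecutive in this order}\}.
$$
Set $\lambda=0$ if (2.1) has no solution or a type has only one node.

The parameter $\lambda$ is closely related to the fitted degree variances $\sigma_u^2=\sum_vZ_{uv}(1-Z_{uv})$. If consecutive parameters differ by at most $g$, termwise comparison gives
$$
e^{-g}\Big(\min_u\sigma_u^2-\tfrac14\Big)\le\lambda\le\min_u\sigma_u^2. \tag{2.2}
$$
If all $Z_e\le1-\epsilon$, then $\lambda\ge\epsilon(d_{\min}-1)$, whatever the gaps are.

### 2.2. Edge Probabilities

Write $x^+$ and $x^-$ for the positive and negative parts of $x$. Define
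$$
\omega=\min\Big\{\max_f(\operatorname{logit}Z_f)^+,\ \max_f(\operatorname{logit}Z_f)^-\Big\},\qquad
H_e=1+\min\{|\operatorname{logit}Z_e|,\ \omega\}.
$$

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds for every homogeneous or bipartite layer with $\lambda\ge C$. Let $e$ be an admissible pair, let $J$ be a set of at most $c\lambda$ other admissible pairs, and let $\alpha\in\{0,1\}^J$. Then $\Pr(A_J=\alpha)>0$ and*
$$
\big|\operatorname{logit}\Pr(A_e=1\mid A_J=\alpha)-\operatorname{logit}Z_e\big|\le\frac{C(1+|J|)H_e}{\lambda}.
$$

The proof is in the supplementary material. The theorem assumes no relation between $\lambda$ and the number of nodes. The parameters $\beta_u$ may spread over an arbitrarily long interval, and probabilities very near zero and very near one may occur in the same layer.

**Corollary 1.** *For every layer with $\lambda>0$, the following hold.*

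*(a) $\max_e|P_e-Z_e|\le C/\lambda$.*

*(b) $\sum_v|P_{uv}-Z_{uv}|\le Cd_u/\lambda$ for every node $u$.*

*(c) If $\max_eZ_e\le1-\epsilon$ and $d_{\min}\ge C_\epsilon|J|^2$, then*
$$
\Pr(A_J=\alpha)=\Big(1+O_\epsilon\big(|J|^2/d_{\min}\big)\Big)\prod_{e\in J}Z_e^{\alpha_e}(1-Z_e)^{1-\alpha_e}.
$$

Under the condition on $Z$ in (c), every fixed subgraph has asymptotically its $\beta$-model probability once $d_{\min}\to\infty$, however slowly. For example, half of the nodes may have degree of order $n$ while the other degrees range down to $\log\log n$.

## 3. Modularity Function

Let $s^{[l_1l_2]}$ be the sum of the observed adjacency matrix $A^{\mathrm{obs}}$ over $V^{[l_1]}\times V^{[l_2]}$. For a community assignment $\mathbf c$, the modularity of Zhang and Chen (2018) is
$$
Q(\mathbf c)=\frac1{L^2}\sum_{l_1,l_2}\frac1{s^{[l_1l_2]}}\sum_{u\in V^{[l_1]},\,v\in V^{[l_2]}}(A^{\mathrm{obs}}_{uv}-P_{uv})\,I(c_u=c_v),
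$$
where empty layers are omitted. Let $\hat Q$ be the same function with $Z$ in place of $P$, taking $Z_{uu}=0$. Write $\lambda^{[l_1l_2]}$ for the value of $\lambda$ in each layer.

**Corollary 2.** *If every nonempty layer has $\lambda^{[l_1l_2]}>0$, then*
$$
\max_{\mathbf c}|Q(\mathbf c)-\hat Q(\mathbf c)|\le\frac C{L^2}\sum_{l_1,l_2}\frac1{\lambda^{[l_1l_2]}},
$$
*where the maximum allows any number of communities.*

This follows by summing Corollary 1(b) over the nodes. In particular, a maximizer of $\hat Q$ attains the maximum of $Q$ to within twice this bound.

The product formula has no such guarantee. Take a bipartite layer in which each side has $k$ nodes of degree $7k/5$ and $k$ nodes of degree $3k/5$. On the high–high, mixed and low–low pairs, $Z$ equals $0.9$, $0.5$ and $0.1$, and $\lambda=k/10$. The product formula gives $0.98$, $0.42$ and $0.18$. Now group the high-degree nodes of each side with the low-degree nodes of the other. Under the null model, the exact modularity term of this layer has mean zero. By Corollary 1, its product approximation has mean $0.08+O(1/k)$.

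## 4. Sharpness

**Theorem 2.** *There are bipartite layers with arbitrarily large $\lambda$ in which some pair $e$ has $Z_e\in[1/3,2/3]$ and*
$$
|P_e-Z_e|\ge\frac1{100\lambda}.
$$

Thus the order $1/\lambda$ in Theorem 1 and Corollary 1(a) cannot be improved.

## 5. Discussion

We have shown that one computable quantity controls the difference between fixing the degrees exactly and fixing them in expectation, for every pair of nodes.

The results are uninformative when $\lambda$ is bounded. This happens if some node has bounded degree, as in a paper–conference layer. It can also happen when a large gap in $\beta$ makes consecutive neighborhoods nearly nested. The sparse results in Section 1 cover some of these cases and are not contained in Theorem 1. We do not know whether $\lambda$ can be replaced by $\min_u\sigma_u^2$ in Corollary 1(a). We have not optimized the constants, and we do not claim that the factor $H_e$ is optimal.

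## Supplementary Material

Complete proofs of Theorem 1, Corollary 1 and Theorem 2 follow the references.

## References

Barvinok, A. (2010). On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Advances in Mathematics* **224**, 316–339.

Barvinok, A., and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures & Algorithms* **42**, 301–348.

Chatterjee, S., Diaconis, P., and Sly, A. (2011). Random graphs with a given degree sequence. *Annals of Applied Probability* **21**, 1400–1435.

Chen, Z., and Gu, Y. (2024). Fast sampling of b-matchings and b-edge covers. *Proceedings of SODA 2024*.

Fosdick, B. K., Larremore, D. B., Nishimura, J., and Ugander, J. (2018). Configuring random graph models with fixed degree sequences. *SIAM Review* **60**, 315–355.

Gao, P., and Ohapkin, Y. (2023). Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity. *Random Structures & Algorithms* **62**, 911–934.

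Isaev, M., and McKay, B. D. (2018). Complex martingales and asymptotic enumeration. *Random Structures & Algorithms* **52**, 617–661.

Isaev, M., and McKay, B. D. (2025). Asymptotic enumeration of graph factors by cumulant expansion. arXiv:2508.18731.

Larkin, J., McKay, B. D., and Tian, F. (2025). Subgraphs in random graphs with specified degrees and forbidden edges. arXiv:2510.24276.

Liebenau, A., and Wormald, N. (2024). Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *Journal of the European Mathematical Society* **26**, 1–40.

McDiarmid, C., and Skerman, F. (2023). On graphs with modularity zero or near-zero. arXiv:2311.06875.

McQuillan, C. (2013). Approximating Holant problems by winding. arXiv:1301.2880.

Mehrdad, B. (2026). Graphs versus loopless digraphs with a given degree sequence, and convergence of uniformly random graphs at every density. arXiv:2611.02191.

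Newman, M. E. J., and Girvan, M. (2004). Finding and evaluating community structure in networks. *Physical Review E* **69**, 026113.

Rinaldo, A., Petrović, S., and Fienberg, S. E. (2013). Maximum likelihood estimation in the β-model. *Annals of Statistics* **41**, 1085–1110.

Schild, A., Rao, S., and Srivastava, N. (2018). Localization of electrical flows. *Proceedings of SODA 2018*.

Squartini, T., and Garlaschelli, D. (2011). Analytical maximum-likelihood method to detect patterns in real networks. *New Journal of Physics* **13**, 083001.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* **5**, 299–308.

Zhang, J., and Chen, Y. (2018). Modularity based community detection in heterogeneous networks. arXiv:1803.07961.

---

# Supplementary Material

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We often use that $\log\psi$, $\log(1-\psi)$ and $\log\psi'$ are 1-Lipschitz.

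The proof of Theorem 1 has two parts. We show that the exact log-odds are nearly additive in the two endpoints. We then show that nearly additive log-odds with the correct degrees must be near the fitted ones. Sections S1–S3 provide the tools.

## S1. Points and Blocks

We place the layer on the real line. A node $u$ can give two *kinds* of point:

- a *row point* $a$, with position $t_a=\beta_u$ and vector $\chi_a=\mathbf 1_u$;
- a *column point* $b$, with position $t_b=-\beta_u$ and vector $\chi_b=-\mathbf 1_u$.

In a bipartite layer, one type gives the row points and the other gives the column points. In a homogeneous layer, every node gives both.

A *link* is a pair consisting of a row point $a$ and a column point $b$. Its weight $w_{ab}=w_{ba}=\psi'(t_a-t_b)$ satisfies
$$
\tfrac14e^{-|t_a-t_b|}\le w_{ab}\le e^{-|t_a-t_b|}. \tag{S1.1}
$$
The link is *diagonal* if both points come from one node. Otherwise it represents an admissible pair $e=uv$, with
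$$
Z_e=\psi(t_a-t_b),\qquad \chi_e:=\mathbf 1_u+\mathbf 1_v=\chi_a-\chi_b.
$$
By (2.2), every point has $W_a:=\sum_bw_{ab}\ge\lambda$.

Order all points by position, breaking ties arbitrarily. For points of the same kind with $a$ before $a'$, put
$$
\bar\nu(a,a')=\sum_b\psi(t_a-t_b)\psi(t_b-t_{a'}),
$$
summing over the other kind. This is $\nu$ for the two nodes, plus at most two terms involving diagonal links. Hence $\bar\nu\ge\lambda$ for consecutive points of one kind.

For a kind $\kappa$, let $L_\kappa(i)$ be the sum of $e^{t_b}$ over points of that kind among the first $i$ points. Let $R_\kappa(i)$ be the sum of $e^{-t_b}$ over the remaining points of that kind. Call an interval $(i,i']$ of points *flat* if its positions span at most 1, or if for some $\kappa$
$$
L_\kappa(i')\le2L_\kappa(i)\quad\text{or}\quad R_\kappa(i)\le2R_\kappa(i').
$$
Single points are flat, and so are subintervals of flat intervals. Partition the points greedily, from the left, into maximal flat intervals, called *blocks*. The union of two consecutive blocks is not flat. Thus:

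**(D)** Two consecutive blocks span more than 1 and contain points of both kinds. Across them, each $L_\kappa$ at least doubles and each $R_\kappa$ at least halves.

Let $h(a,b)$ be one plus the absolute difference of the block indices of $a$ and $b$.

We also define *families* within each block. If the block spans at most 1, its points of each kind form one family. Otherwise each kind has two families, possibly empty. The right family consists of its points $a$ that send weight at least $W_a/6$ to the right of the block. The left family is defined in the same way.

**Lemma S1.**

*(a) If $(a,b)$ represents $e$, then $h(a,b)\le7H_e$.*

*(b) The points $b$ with $h(a,b)>k$ contribute at most a fraction $C2^{-k/2}$ of $W_a$. The same holds for $\bar\nu(a,a')$ if $h(a,a')\le3$. Consecutive points of one kind have $h\le3$.*

*(c) In every block, all points of at least one kind belong to families. Each family has a probability measure $\pi$ with $w_{ab}\ge cW_a\pi(b)$ for all its members $a$ and all $b$ of the other kind. Any two members have $\bar\nu\ge c\lambda$.*

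*Proof.* (a) By (D), $h(a,b)\le2|t_a-t_b|+3$. Suppose there are $q\ge6$ blocks. The last two contain a row point, and the first four contain two column points. One of the resulting links is not diagonal and has $h\ge q-4$. Hence $q\le2\max_f(\operatorname{logit}Z_f)^++7$. Exchanging the kinds gives the same bound with negative parts, so $h\le q\le2\omega+7$. This is also true when $q<6$.

(b) Up to constant factors, $w_{ab}$ is proportional to $e^{-t_b}$ for $b$ after $a$, and to $e^{t_b}$ for $b$ before $a$. The terms of $\bar\nu(a,a')$ have the same form after $a'$ and before $a$. All three claims now follow from (D).

(c) If the block spans at most 1, use the Lipschitz properties of $\log\psi$ and $\log\psi'$. Otherwise, suppose by symmetry that $R_\kappa(i)\le2R_\kappa(i')$. A point $a$ of the other kind sends into the block a weight of at most
$$
e^{t_a}\big(R_\kappa(i)-R_\kappa(i')\big)\le e^{t_a}R_\kappa(i').
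$$
This is at most four times its weight to the right of the block, so $a$ belongs to a family.

For a right family, take $\pi(b)\propto e^{-t_b}$ on the opposite-kind points to the right of the block. For such $b$, the term of $\bar\nu(a,a')$ is at least $w_{ab}/2$. Left families are symmetric. ∎

## S2. Localization of Currents

Regard all links, including diagonal ones, as conductors with conductances $w_{ab}$. The unit current from a point $a_0$ to a point $b_0$ is $i_{ab}=w_{ab}(\phi_a-\phi_b)$. The potential $\phi$ is chosen so that the net outflow is $1$ at $a_0$, $-1$ at $b_0$ and zero elsewhere.

**Lemma S2.** *For any two points $a_0,b_0$,*
$$
\sum_{\text{links}}|i_{ab}|\,2^{h(a,b)/8}\le Ch(a_0,b_0),\qquad
\sum_{\text{diagonal}}|i_{ab}|\,h(a,b)\le\frac{Ch(a_0,b_0)}{\sqrt\lambda}.
$$

*Proof.* By linearity, we may assume that $a_0$ and $b_0$ lie in the same block or in adjacent blocks.

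The *load* of a set of links is the sum of $|i_{ab}|$ over it. Let $T$ be the total load. Cut $j$ is the boundary between blocks $j$ and $j+1$, and $I_j$ is the load of the links crossing it. Put $T_1=\sum_jI_j$.

An *upper set* has the form $\{\phi>z\}$ or $\{\phi\ge z\}$. All current between an upper set and its complement flows outward. A link *straddles* $z$ if $z$ lies weakly between its two potentials. If such a link carries current, it leaves one of the two upper sets at level $z$.

*Step 1: links inside a block.* Take a family in block $j$, and let $z$ be a median of $\phi$ under its measure $\pi$. A member $a$ with $\phi_a\ge z$ sends at most $W_a(\phi_a-z)$ to points above $z$. By Lemma S1(c), it sends at least $cW_a(\phi_a-z)$ along links straddling $z$. If $\phi_a\le z$, the same holds for its inflow. Conservation at $a$ therefore bounds the load at $a$ by $C$ times its straddling load, plus 1 if $a\in\{a_0,b_0\}$.

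Apply conservation to the intersection of an upper set with block $j$. It shows that the straddling load touching the block is at most $C(I_{j-1}+I_j)$, plus 2 if the block contains $a_0$. Every link inside a block touches a family. Summing over blocks gives
$$
T\le C(1+T_1). \tag{S2.1}
$$

*Step 2: long links.* The links crossing cut $j$ form two classes, according to the kind of the left endpoint. Fix a nonempty class. Choose its left endpoint with probability proportional to $e^{t_a}$ and, independently, its right endpoint with probability proportional to $e^{-t_b}$. Let $X$ and $Y$ be their potentials. By (S1.1), the load of any subset of the class is proportional, within a factor of 4, to the expectation of $|X-Y|$ on that subset.

Let $F$ be the event that the left endpoint is before cut $j-2m$, and $F'$ the event that the right endpoint is after cut $j+2m$. By (D), each has probability at most $2^{-m}$. Using independent copies $X',Y'$,
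$$
E\big[|X-Y|\mathbf 1_F\mathbf 1_{F'}\big]\le E\big[(|X-Y'|+|Y'-X'|+|X'-Y|)\mathbf 1_F\mathbf 1_{F'}\big]\le3\cdot2^{-m}E|X-Y|.
$$
Every link crossing at least $4m+1$ cuts is counted for some $j$. Hence, for $k\ge1$,
$$
\sum_{h(a,b)>k}|i_{ab}|\le C2^{-k/4}T_1. \tag{S2.2}
$$

*Step 3: reduction to upper sets.* Let $m_X,m_Y$ be medians of $X,Y$. A median minimizes mean absolute deviation, so
$$
E|X-Y|\le E|X-m_Y|+E|Y-m_Y|\le E|X-m_Y|+E|Y-m_X|.
$$
By independence, $E|X-m_Y|$ is at most twice the expectation of $|X-Y|$ on links straddling $m_Y$. The other term is similar. Thus there are at most eight upper sets $S$ such that
$$
I_j\le C\sum_S\big(\text{load of the links that cross cut }j\text{ and join }S\text{ to }S^c\big). \tag{S2.3}
$$

*Step 4: current within an upper set.* Fix an upper set $S$, a cut $j$ and a large integer $k$. Call a link *long* if $h>k$, and *short* otherwise. We use the following notation.

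- $\gamma(a)$ is the load of the links at $a$ that join $S$ to $S^c$.
- $\mathcal W_m$ consists of the $3km$ blocks on each side of cut $j$, truncated at the ends of the order.
- $\varepsilon_j$ is the load of the long links that touch or pass over $\mathcal W_{k+1}$, plus 1 if $a_0\in\mathcal W_{k+1}$.

For $t\in\mathbb R$, weight the points $b$ of kind $\kappa$ by $e^{-|t_b-t|}$, and let $\rho_\kappa(t)$ be the fraction of this weight in $S$. We claim:

**(∗)** If $\rho_\kappa(t)\le1/2$ and $a\in S$ is of the other kind, then $a$ sends at most $8\gamma(a)$ to the points $b\in S$ for which $t$ lies weakly between $t_a$ and $t_b$.

To see this, put $z=\max_{S^c}\phi$. The current in question is at most
$$
(\phi_a-z)\,e^{-|t_a-t|}\sum_{b\text{ of kind }\kappa}e^{-|t_b-t|}.
$$
By (S1.1) and the triangle inequality, $\gamma(a)$ is at least one quarter of the same expression with the sum restricted to $S^c$. This proves (∗). Symmetrically, if $\rho_\kappa(t)\ge1/2$ and $a\notin S$, then $a$ receives at most $8\gamma(a)$ from $S^c$ across $t$.

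Fix $1\le m\le k$. Consider the $3k$ blocks of $\mathcal W_{m+1}\setminus\mathcal W_m$ on the left, and call the middle $k$ of them the *stretch*. We construct a set $V^-$ that contains all points left of the stretch and none right of it, with
$$
\text{net current from }S\cap V^-\text{ to }S\setminus V^-\ \le\ C\sum_{a\in\mathcal W_{m+1}\setminus\mathcal W_m}\gamma(a)+C\varepsilon_j. \tag{S2.4}
$$
If the stretch runs past the end of the order, take $V^-=\emptyset$. Otherwise, let $[t',t'']$ be its range of positions. Long links leaving $V^-$ are covered by $\varepsilon_j$, and short ones have both ends in $\mathcal W_{m+1}\setminus\mathcal W_m$. There are three cases.

1. *Both fractions $\rho_\kappa(t)$ are at most $1/2$ for some $t\in[t',t'']$.* Let $V^-$ be an initial segment of the order, ending in the stretch at position $t$. Then (∗) gives (S2.4).

2. *Both fractions are at least $1/2$ for some such $t$.* Choose $V^-$ in the same way. Its net outflow is zero unless it separates $a_0$ from $b_0$, and then it is at most $1\le\varepsilon_j$. So the left side of (S2.4) is at most the sum of $\varepsilon_j$, the current entering $V^-$ within $S^c$, and the load of the links leaving $V^-$ that join $S$ to $S^c$. The symmetric form of (∗) bounds the second term, and the definition of $\gamma$ bounds the third.

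3. *Neither case occurs.* By continuity, one kind, say the column points, has $\rho_\kappa<1/2$ throughout $[t',t'']$. Let $V^-$ consist of all points left of the stretch and the row points in it. Every link leaving $V^-$ from a column point is long. For a row point $a\in S\cap V^-$, apply (∗) with $t=\max(t',t_a)$.

Construct $V^+$ on the right in the same way, and let $V^0$ be the set of remaining points. Then $V^0\subseteq\mathcal W_{m+1}$, and every short link touching $\mathcal W_m$ lies within $V^0$.

*Step 5: iteration.* Apply conservation to $S\cap V^0$. The current from this set to $S^c$ is at most $\varepsilon_j$ plus the left side of (S2.4) and its analogue for $V^+$. Here the currents between $V^-$ and $V^+$ cancel. With $\Gamma_m=\sum_{a\in\mathcal W_m}\gamma(a)$, we obtain
$$
\Gamma_m\le C(\Gamma_{m+1}-\Gamma_m)+C\varepsilon_j.
$$
Thus $\Gamma_m\le\vartheta\Gamma_{m+1}+\varepsilon_j$ for an absolute $\vartheta<1$, and so $\Gamma_1\le\vartheta^k\Gamma_{k+1}+C\varepsilon_j$.

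Each load in (S2.3) is at most $\Gamma_1+\varepsilon_j$. Bound $\gamma(a)$ in $\Gamma_{k+1}$ by the whole load at $a$, and sum over $j$. A point lies in $O(k^2)$ of the windows $\mathcal W_{k+1}$, and a link touches or passes over $O(h+k^2)$ of them. By (S2.1) and (S2.2),
$$
T_1\le Ck^2\big(\vartheta^k+2^{-k/4}\big)(1+T_1)+Ck^2.
$$
A sufficiently large absolute $k$ gives $T_1\le C$. The first assertion now follows from (S2.1) and (S2.2).

*Step 6: diagonal links.* These occur only in a homogeneous layer. Put $p_u=e^{-|\beta_u|}$ and $\bar p=\sum_up_u$. For every $u$,
$$
\lambda\le\sigma_u^2\le\sum_ve^{|\beta_u|-|\beta_v|}=\bar p/p_u.
$$
The diagonal link of $u$ therefore has weight at most $p_u^2\le p_u\bar p/\lambda$.

Write $u^+,u^-$ for the row and column points of $u$. Bound $|\phi_{u^+}-\phi_{u^-}|$ along the path $u^+,v^-,v'^+,u^-$, and average over independent $v,v'$ with law $p/\bar p$. Since $w_{u^+v^-}\ge p_up_v/4$,
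$$
\sum_{\text{diagonal}}|i_{ab}|\le\frac3\lambda\sum_{u,v}p_up_v|\phi_{u^+}-\phi_{v^-}|\le\frac{12T}\lambda.
$$
The Cauchy–Schwarz inequality and the first assertion finish the proof. ∎

## S3. Bounded Influence

**Lemma S3.** *Give the edges of a finite loopless multigraph independent Bernoulli variables $A_f$, and condition on a degree vector of positive probability. Fix nodes $u,u'$, and let $Y=\sum_kA_{f_k}(1-A_{f'_k})$, where the $f_k$ meet $u$, the $f'_k$ meet $u'$, and all these edges are distinct. Consider either of the following changes:*

*(i) replace the degree vector by another of positive probability at $\ell_1$ distance 2;*

*(ii) condition further on a possible value of one variable $A_f$.*

*Then $EY$ changes by at most 9, and the vector $(EA_f)_{f\ni u}$ changes by at most 9 in $\ell_1$.*

*Proof.* For (i), let $A,A'$ be independent samples from the two laws. Condition on $A+A'$, and put $X=A-A'$. Then $X$ is a uniform signing of the edges with $A_f+A'_f=1$, subject to a prescribed sum at each node. Attach two half-edges with fixed signs so that every prescribed sum becomes zero.

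At each node other than $u$, pair the positive edges with the negative edges uniformly at random. The number of choices does not depend on $X$. Given the pairings, $X$ is therefore uniform over the signings that alternate along the resulting trails, respect the half-edges and sum to zero at $u$.

Trails containing a half-edge have fixed signs, and together they have at most two ends at $u$. Every other trail meeting $u$ has exactly two edges there. If these have opposite signs, the trail can be flipped freely, so both edges have mean zero. Suppose $r$ trails have equal signs at their two ends. Their signs are exchangeable and have a fixed sum of absolute value at most 1. Each sign thus has mean at most $1/r$ in absolute value. It follows that
$$
\sum_{f\ni u}\big|E[X_f\mid A+A']\big|\le2+2=4,
$$
and likewise at $u'$. With $\bar A=(A+A')/2$,
$$
A_f(1-A_{f'})-A'_f(1-A'_{f'})=X_f(1-\bar A_{f'})-X_{f'}\bar A_f.
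$$
Hence $EY$ changes by at most 8.

For (ii), nothing changes unless both values of $A_f$ are possible. In that case, the two conditional laws are related as in (i) on the multigraph without $f$, and the original law is their mixture. The edge $f$ contributes at most 1 more. ∎

## S4. Proof of Theorem 1

*Step 1: a relaxed model.* Fix $\tau>0$ and put $w_e=Z_e(1-Z_e)$. Take independent variables $A_e\sim\mathrm{Bernoulli}(Z_e)$ and $\xi_e^+,\xi_e^-\sim\mathrm{Poisson}(\tau w_e)$. Let
$$
\Xi=\sum_e(\xi_e^+-\xi_e^-)\chi_e.
$$
Let $\Lambda$ be the lattice generated by the $\chi_e$. A *move* is a vector $\chi_a-\chi_{a'}$, for any two points. The lattice contains $d$ and all moves.

For a set $J$ of admissible pairs and $s\in\Lambda$, define
$$
N(J,s)=\Pr\Big(\sum_{e\notin J}A_e\chi_e+\Xi=d+s\Big).
$$
This is positive because $\Xi$ has full support on $\Lambda$. Let $\mu_{J,s}$ be the corresponding conditional law, with expectation $E_{J,s}$, and put $\mu=\mu_{\emptyset,0}$. The *size* of $(J,s)$ is $|J|$ plus the least number of moves summing to $s$.

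Lemma S3 applies to these laws. Indeed, $\xi_e^+$ is a total variation limit of counts of parallel edges with small probabilities. Up to a deterministic shift, $-\xi_e^-$ is such a limit with probabilities near one.

As $\tau\to0$, the law of $A$ under $\mu$ tends to the uniform null model. As $\tau\to\infty$, it tends to the product law. To see the latter, note that the characteristic function of $\Xi$ is $\exp\{-2\tau\sum_ew_e(1-\cos(\chi_e\cdot\theta))\}$. It is positive and has its unique maximum at the trivial character of $\Lambda$. Fourier inversion gives $\Pr(\Xi=s)/\Pr(\Xi=0)\to1$ for each $s\in\Lambda$.

We will prove that, for every link $(a,b)$ representing $e$ and every $J\not\ni e$ with $|J|\le c\lambda$,
$$
\big|\operatorname{logit}\mu(A_e=1\mid A_J=\alpha)-\operatorname{logit}Z_e\big|\le\frac{C(1+|J|)h(a,b)}\lambda. \tag{S4.1}
$$
Let $M(\tau)$ be the maximum of the left side divided by $h(a,b)$, over all such links, all $|J|\le1$ and all $\alpha$. It is continuous and tends to zero as $\tau\to\infty$.

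It suffices to prove (S4.1) under the assumption $M(\tau)\le\eta$, for a small absolute $\eta\in(0,1)$. For large $\lambda$, the conclusion gives $M(\tau)\le\eta/2$, so by continuity the assumption holds for every $\tau>0$. The constants below do not depend on $\eta$ or $\tau$.

We use two exact identities. First, for $f\notin J$,
$$
\mu_{J,s}(A_f=1)=Z_f\frac{N(J\cup f,s-\chi_f)}{N(J,s)},\qquad
\mu_{J,s}(A_f=0)=(1-Z_f)\frac{N(J\cup f,s)}{N(J,s)}. \tag{S4.2}
$$
Second, for nodes $u,u'$ of the same type, let $Y_{uu'}$ count the nodes $v\ne u,u'$ with $uv,u'v\notin J$, $A_{uv}=1$ and $A_{u'v}=0$. Put $s'=s+\mathbf 1_{u'}-\mathbf 1_u$. Replacing $uv$ by $u'v$ and counting in both directions gives
$$
N(J,s')\,E_{J,s'}Y_{u'u}=e^{\beta_{u'}-\beta_u}N(J,s)\,E_{J,s}Y_{uu'}. \tag{S4.3}
$$

*Step 2: second differences.* For a move $x$, put
$$
\Phi_x(J,s)=\log N(J,s+x)-\log N(J,s).
$$
Call two points $a,a'$ *close* if
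$$
|\Phi_x(J,s+\chi_a-\chi_{a'})-\Phi_x(J,s)|\le C/\lambda
$$
for all moves $x$ and all $(J,s)$ of size at most $c\lambda$. Reversing a pair, or following a chain of pairs, increases the sizes involved by at most one. The errors add along a chain. We adjust the constants in this definition only a bounded number of times.

**(i) Points of one kind with $h(a,a')\le3$ and $\bar\nu(a,a')\ge c\lambda$ are close.**

By Lemma S1(b), half of $\bar\nu(a,a')$ comes from points within a bounded number of blocks. For these terms, apart from at most two involving diagonal links, the assumption $M(\tau)\le1$ makes the two-edge probabilities under $\mu$ comparable to their fitted values. Exchanging the two nodes only increases each fitted term. So both $EY_{uu'}$ and $EY_{u'u}$ are at least $c\lambda$ under $\mu$.

By Lemma S3, these lower bounds persist, with a smaller constant, for all $(J,s)$ of size at most a small multiple of $\lambda$. Adding $x$ to $s$ changes either expectation by at most 9. Comparing (S4.3) at $s$ and $s+x$ proves (i).

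**(ii) Let $U$ be a set of pairwise close points of one kind. Let $b$ be of the other kind, with $h(a,b)\le C$ on $U$ and $\sum_{a\in U}w_{ab}\ge c\lambda$. Then $b$ is close to every $a\in U$.**

Put $y=\chi_a-\chi_b$. Consider the pairs $f\notin J$ represented by links from $b$ to $U$. They all meet one node. Write $p_f=\mu_{J,s}(A_f=1)$. The assumption on $M(\tau)$ and Lemma S3 give $\sum_fp_f(1-p_f)\ge c\lambda$.

Replacing $s$ by $s+x$, $s+y$ or $s+x+y$ changes $(p_f)$ by $O(1)$ in $\ell_1$. Hence, for some $f$, all three changes are at most $Cp_f(1-p_f)/\lambda$. By (S4.2), for $s'\in\{s,s+y\}$,
$$
\Phi_x(J,s')=\Phi_x(J\cup f,s')+O(1/\lambda)=\Phi_x(J\cup f,s'-\chi_f)+O(1/\lambda).
$$
Let $f$ be represented by the link from $b$ to $a'\in U$. If $b$ is a column point, compare the shifts $s+y-\chi_f$ and $s$. If it is a row point, compare $s+y$ and $s-\chi_f$. In both cases the difference is $\chi_a-\chi_{a'}$. Since $a$ and $a'$ are close, (ii) follows.

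**(iii) Any two points in the same block or in adjacent blocks are close.**

By (i) and Lemma S1(c), the members of a family are pairwise close. A point in no family sends at least two thirds of its weight into its own block. There the other kind is covered by at most two families, so by (ii) the point is close to all members of one of them. Each block is therefore covered by at most four sets of pairwise close points.

Now take two points of one kind within a bounded number of blocks. Join them through consecutive points of that kind, which are close by (i). Shorten this chain by jumping to its last point in each covering set that it enters. The resulting chain has bounded length, so the two points are close.

Finally, for any point $b$, apply (ii) with $U$ the opposite-kind points within a sufficiently large constant number of blocks. Lemma S1(b) supplies the required weight. This proves (iii).

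*Step 3: approximate additivity.* Let $(a,b)$ represent $e$, with $a$ the row point, and write $h=h(a,b)$. Second differences are symmetric:
$$
\Phi_x(J,s+y)-\Phi_x(J,s)=\Phi_y(J,s+x)-\Phi_y(J,s).
$$
Chaining (iii) through the blocks thus shows that adding any move to $s$ changes $\Phi_{-\chi_e}(J,s)$ by at most $Ch/\lambda$.

Adding a pair $f$ to $J$ obeys the same bound. Indeed,
$$
N(J,s)=(1-Z_f)N(J\cup f,s)+Z_fN(J\cup f,s-\chi_f),
$$
so $\Phi_{-\chi_e}(J,s)$ lies between its values at $(J\cup f,s)$ and $(J\cup f,s-\chi_f)$.

Fix a point $o$, and define $\delta_a=\log N(\emptyset,\chi_o-\chi_a)$ for every point $a$. Then $\Phi_{-\chi_e}(\emptyset,\chi_o-\chi_b)=\delta_a-\delta_b$. Consequently, whenever $(J,s)$ has size $r\le c\lambda$,
$$
\Phi_{-\chi_e}(J,s)=\delta_a-\delta_b+O\big((1+r)h/\lambda\big). \tag{S4.4}
$$
By (S4.2), the difference of logits in (S4.1) equals $\Phi_{-\chi_e}(J\cup e,-\sum_{f\in J}\alpha_f\chi_f)$. It remains to show that
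$$
G:=\max_{\text{all links}}\frac{|\delta_a-\delta_b|}{h(a,b)}\le\frac C\lambda.
$$

*Step 4: the degree equations.* For a link representing $e$, put
$$
j_{ab}=E_\mu(A_e+\xi_e^+-\xi_e^-)-Z_e,
$$
and put $j_{ab}=0$ on diagonal links. By (2.1) and the conditioning, $j$ sums to zero over the links at each point.

Let $x_0=\Phi_{-\chi_e}(\{e\},0)$, $x_+=\Phi_{-\chi_e}(\emptyset,0)$ and $x_-=\Phi_{-\chi_e}(\emptyset,\chi_e)$. A Poisson variable satisfies $E[\xi F(\xi)]=E\xi\cdot EF(\xi+1)$. Together with (S4.2), this gives
$$
j_{ab}=\psi(t_a-t_b+x_0)-\psi(t_a-t_b)+\tau w_{ab}(e^{x_+}-e^{-x_-}).
$$
By (S4.4), each of $x_0,x_+,x_-$ equals $\delta_a-\delta_b+O(h/\lambda)$. Also $|x_0|\le\eta h$. For $\lambda$ large in terms of $\eta$, all three are therefore bounded in absolute value by both $2\eta h$ and $(G+C/\lambda)h$. Taylor's theorem, with $|\psi''|\le\psi'$, yields
$$
j_{ab}=(1+2\tau)w_{ab}(\delta_a-\delta_b+g_{ab}),\qquad
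|g_{ab}|\le C\big(\lambda^{-1}+\eta G\big)h^2e^{2\eta h}.
$$
If $\eta\le1/50$, then $h^2e^{2\eta h}\le C2^{h/8}$. On diagonal links, the same formula for $j_{ab}$ holds with $g_{ab}=-(\delta_a-\delta_b)$, and $|g_{ab}|\le Gh$.

Take any link $(a_0,b_0)$, and let $i$ be the unit current between its ends, with potential $\phi$. Since $j$ sums to zero at each point, $\sum j_{ab}(\phi_a-\phi_b)=0$. Hence
$$
\delta_{a_0}-\delta_{b_0}=\sum_{\text{links}}i_{ab}(\delta_a-\delta_b)=-\sum_{\text{links}}i_{ab}\,g_{ab}.
$$
Lemma S2 now gives
$$
G\le C\big(\lambda^{-1}+\eta G+\lambda^{-1/2}G\big).
$$
Choose $\eta$ small and then $\lambda$ large, so that the last two terms contribute at most $G/2$. Then $G\le C/\lambda$, which proves (S4.1) for all $\tau>0$.

By the chain rule, (S4.1) bounds $\mu(A_J=\alpha)$ away from zero uniformly in $\tau$. Letting $\tau\to0$ proves positivity and (S4.1) for the uniform null model. Lemma S1(a) completes the proof. ∎

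## S5. Proof of Corollary 1

Parts (a) and (b) are trivial for bounded $\lambda$, since their left sides are at most $1$ and $2d_u$. For large $\lambda$, put $x_e=\operatorname{logit}P_e-\operatorname{logit}Z_e$. Then
$$
|P_e-Z_e|\le w_e|x_e|e^{|x_e|}.
$$
For (a), use $w_e\le e^{1-H_e}$ and $|x_e|\le CH_e/\lambda\le H_e/2$. For (b), use $|x_e|\le Ch/\lambda$ from (S4.1), sum with Lemma S1(b), and note that $W_a\le d_u+1/4$.

For (c), we have $H_e\le1+\log(1/\epsilon)$ and $\lambda\ge\epsilon(d_{\min}-1)$. Apply Theorem 1 to the pairs of $J$ one at a time and multiply. ∎

## S6. Proof of Theorem 2

Let $m$ be a large multiple of 4. Take columns $0,\ldots,m-1$, together with $n$ rows of degree $m/2$ and one special row of degree $m/4$. Give column 0 a degree within $m$ of $3n/4$, chosen so that the other columns can have equal integer degrees.

For large $n$, these are the margins of a matrix with entries in $(0,1)$: put $1/4$ throughout the special row and make the other rows identical. So the margins are realized by a bipartite graph, and $Z$ exists. We let $n\to\infty$ with $m$ fixed, and then let $m\to\infty$.

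*The exact probability.* The ordinary rows are exchangeable, so each has $P_{u0}\to3/4$. Consider a row $u$ of degree $r$. Columns $1,\ldots,m-1$ are exchangeable, so the patterns $(1,0)$ and $(0,1)$ in columns $0,1$ have probabilities
$$
p_{10}=P_{u0}\frac{m-r}{m-1},\qquad p_{01}=(1-P_{u0})\frac r{m-1}.
$$
Let $Y_{10}$ and $Y_{01}$ count the rows with these patterns. Both have means of order $n$. Exchanging the patterns of two rows gives
$$
p_{10}\,E[Y_{01}\mid u\text{ has pattern }(1,0)]=p_{01}\,E[Y_{10}\mid u\text{ has pattern }(0,1)].
$$
By Lemma S3(ii), conditioning on either pattern changes these means by $O(1)$. In particular both patterns are possible, since at least one is. Therefore
$$
\frac{P_{u0}}{1-P_{u0}}=\frac r{m-r}\cdot\frac{EY_{10}}{EY_{01}}\,(1+o(1)).
$$
The ordinary rows show that $EY_{10}/EY_{01}\to3$. For the special row, it follows that $P_{u0}\to1/2$.

*The fitted probability.* Let $z_r$ be the entry of $Z$ in column 0 for a row of degree $r$. The other entries of that row equal $(r-z_r)/(m-1)$. By (2.1),
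$$
\operatorname{logit}z_r-\log\frac{r-z_r}{m-1-r+z_r}
$$
does not depend on $r$. Since $z_{m/2}\to3/4$, any limit point $z$ of $z_{m/4}$ satisfies
$$
\operatorname{logit}z=\frac1m\Big(1-4z+\frac43(1-z)\Big)+O(m^{-2}).
$$
Thus $z=1/2-1/(12m)+O(m^{-2})$.

Finally, $\nu$ equals $m/8+O(1)$ between the special row and an ordinary row, and $m/4+O(1)$ between ordinary rows. It is of order $n$ between columns. So $\lambda=m/8+O(1)$, and for the special row $\lambda|P_{u0}-Z_{u0}|\to1/96$. ∎
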